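# Reuse Windows in Proximal Policy Optimization: How Much Fresh Data Are They Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Policy Optimization (PPO) can be extended to train on the batches of its last $\omega$ iterations. Montenegro et al. recently studied two such extensions, $\omega$PPO-U and $\omega$PPO-BH, and observed that moderate windows improve final performance at a fixed clipping range. However, a window also changes the trust region, so part of this improvement might be available to PPO through a smaller clipping range. In this work, we ask how much more fresh data a *retuned* PPO needs to match a window. We answer for the clipped losses maximized near a nondegenerate optimum, in the limit of large batches and small clipping ranges. For $\omega$PPO-BH we obtain an exact formula. When the trust region is a box, as for two-action policies with state aggregation, windows of size 2, 4 and 8 are worth 1.20, 1.30 and 1.35 times the data, and no window is worth more than $\pi/(2\pi-4)\approx1.376$. Over all policy classes with $d$ parameters, the largest possible factor is $\Theta(\min\{\omega,d^{2/3}\})$. For $\omega$PPO-U on a box, the factor is at most $\pi/2$, and at $\omega=2$ it is strictly smaller than that of $\omega$PPO-BH.

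## 1 Introduction

Among *policy optimization* methods, PPO [1] is the usual first choice. Each iteration collects a batch, improves a clipped surrogate on it, and discards it. Since interaction is expensive, several works keep recent batches and correct them by *importance weighting*.

Montenegro et al. [2] isolate this mechanism through two variants that pool the last $\omega$ batches without re-evaluating advantages. The first, $\omega$PPO-U, compares the target policy with each sample's own behavioral policy. The second, $\omega$PPO-BH, compares it with the mixture of the policies in the window. They prove one-step improvement bounds. Empirically, they find that reuse mostly helps final performance, that the benefit saturates around $\omega=4$, and that neither variant dominates. Their methods all share PPO's clipping range, although clipping against older policies changes the effective step. This suggests the following question.

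> *If PPO may retune its clipping range, how much more fresh data does it need to match a reuse window?*

Earlier work treats parts of this question. Hilton et al. [3] observe that the age of the reference policy acts as a step size. Beukman et al. [4] show experimentally that this age can be traded against the clipping range, and they interpret PPO's plateaus as noise floors. Queeney et al. [5] divide the clipping range by the mean age of the data and compare their modified loss with PPO through a total variation budget. For *unclipped* gradient methods, Lin et al. [6] obtain an asymptotic covariance with one term decaying as $1/\omega$, and [7] gives a sample complexity bound proportional to $1/\omega$. Recent convergence analyses of clipped PPO [8, 9] concern reuse within an iteration. Finally, our limit for $\omega$PPO-BH resembles norm-constrained gradient methods with momentum [10], whose sign and spectral instances have known diffusion approximations and noise floors [11, 12]. To our knowledge, no earlier result determines the value of a window under clipping, or limits it for all policy classes.

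**Original Contribution.** We compare the methods at equal speed of convergence and equal final error. Our results are the following.

- **Dynamics of the Clipped Losses.** With large batches, both variants maximize the same function. $\omega$PPO-BH does so over the *average* of the trust regions in the window, and $\omega$PPO-U over their *intersection*. This holds for bounded-score and Gaussian policies (Section 3).
- **Exact Value and Sharp Ceiling.** We compute the data factor of $\omega$PPO-BH. It never exceeds $\min\{\omega,8d^{2/3}\}$, and this is attained up to a universal constant (Section 4.1).
- **Uniform Weighting.** For box-shaped trust regions, we bound the factor of $\omega$PPO-U by $\pi/2$ and compute it at $\omega=2$, where it separates the three methods (Section 4.2).

Appendix A contains all proofs.

## 2 Preliminaries

**Notation.** We write $\omega_k=\min\{k,\omega\}$. A bar denotes a window average, as in $\bar x_k=\omega_k^{-1}\sum_{i=0}^{\omega_k-1}x_{k-i}$. Norms are Euclidean, $\Rightarrow$ is weak convergence, and $Z$ is a standard Gaussian vector.

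**Policy Optimization.** Consider a discounted MDP and policies $\pi_\theta$, $\theta\in\mathbb R^d$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta(a\mid s)$. Let $J(\theta)$ be the expected return multiplied by $1-\gamma$. A sample $(s,a,\hat A)$ under $\theta$ consists of a state from the normalized discounted occupancy, an action from $\pi_\theta$, and an advantage estimate computed at collection time. Iteration $k$ draws $D$ independent samples under $\theta_k$.

**Sample Reuse.** Up to normalization, both losses of [2] sum
$$\min\{r\hat A,\ \mathrm{clip}(r,1-\epsilon,1+\epsilon)\hat A\}=r\hat A-\big(\hat A(r-1)-\epsilon|\hat A|\big)_+ \tag{1}$$
over the last $\omega_k$ batches. For a sample of batch $k-i$, $\omega$PPO-U uses $r=\pi_\theta/\pi_{\theta_{k-i}}$, and $\omega$PPO-BH uses $r=\pi_\theta/(\omega_k^{-1}\sum_{l<\omega_k}\pi_{\theta_{k-l}})$. For $\omega=1$, both are PPO.

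**Assumptions.** The following conditions hold for $\theta$ near a point $\theta^\star$. We write $\psi=\psi_{\theta^\star}$.

**Assumption 1.** *$J$ is $C^2$, $\nabla J(\theta^\star)=0$, and $H:=-\nabla^2J(\theta^\star)\succ0$. The estimate $\hat A$ is uniformly bounded, $\mathbb E_\theta[\hat A\psi_\theta]=\nabla J(\theta)$, and $\Sigma:=\mathbb E_{\theta^\star}[\hat A^2\psi\psi^\top]\succ0$. Given $(s,a)$, the first two moments of $\hat A$ are continuous in $\theta$, and each of the events $\hat A\ge\eta$ and $\hat A\le-\eta$ has probability at least $\eta$, for a fixed $\eta>0$.*

The last condition says that a single advantage estimate can have either sign.

**Assumption 2.** *One of the following holds, with derivative bounds uniform in $(s,a)$.*

- ***(B)*** *The derivatives of $\log\pi_\theta$ of orders one to three are bounded. Set $\lambda_D=1$ and $K=\{u:|\psi^\top u|\le1\text{ a.s.}\}$.*
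- ***(G)*** *$\pi_\theta(\cdot\mid s)=\mathcal N(\mu_\theta(s),I)$, and the derivatives of $\mu_\theta$ of orders one to three are bounded. Set $\lambda_D=\sqrt{\log D}$ and $K=\{u:\|\nabla\mu_{\theta^\star}(s)u\|\le1\text{ a.s.}\}$.*

We call $K$ the *trust region*. It is closed, convex and symmetric, and it contains a ball. It is bounded because $\Sigma\succ0$. It is a *box* $\prod_j[-b_j,b_j]$ whenever each parameter controls its own group of states, for example through the logit of two actions or the mean of a scalar action.

**Asymptotic Regime.** We set $\epsilon=c\lambda_D/\sqrt D$. To model an inner loop run to convergence, we let $\theta_{k+1}$ be any measurable maximizer of the loss over $\|\theta-\theta_k\|\le D^{-1/2}$. For small $c$, this constraint is inactive in the limit. With the instance and $\omega$ fixed, we first let $D\to\infty$ and then $c\to0$. This describes the late phase of training, in which accuracy comes from averaging over many iterations.

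## 3 Dynamics of Sample Reuse in PPO

In this section, we identify the large-batch limit of the two variants and then define the value of a window. Let $B=\mathbb E_{\theta^\star}[\hat A\,\nabla^2\pi_{\theta^\star}/\pi_{\theta^\star}]$.

**Theorem 1.** *Fix a sufficiently small $c>0$, and let $\theta_1=\theta^\star+x_1/\sqrt D$. As $D\to\infty$, the finite-dimensional laws of $\sqrt D(\theta_k-\theta^\star)$ converge to those of*
$$g_k=\xi_k-Hx_k,\qquad x_{k+1}=\arg\max_{x\in T_k}\Big\{\bar g_k^\top x+\tfrac12(x-\bar x_k)^\top B(x-\bar x_k)\Big\}. \tag{2}$$
*Here the $\xi_k$ are i.i.d. $\mathcal N(0,\Sigma)$, the maximizer is almost surely unique, and*
$$T_k^{\rm BH}=\bar x_k+cK,\qquad T_k^{\rm U}=\bigcap_{i<\omega_k}(x_{k-i}+cK).$$

Two consequences deserve mention. First, clipping becomes a hard constraint. Second, the two weightings differ only through this constraint. The variance of the importance weights, which usually motivates the balance heuristic, does not appear.

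**Speed and Noise.** Let $h(g)=\max_{u\in K}g^\top u$, and let $\Phi(g)=\nabla h(g)$ be the maximizer, which is unique almost everywhere. For independent $\xi,\xi'\sim\mathcal N(0,\Sigma)$, put $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$ and
$$M=\mathbb E[\Phi(\xi)\xi^\top]\Sigma^{-1},\qquad C(\rho)=\mathbb E[\Phi(\xi)\Phi(\xi_\rho)^\top].$$
The matrix $M$ is symmetric positive definite (Lemma A.3).

Start (2) at $x_1=\sqrt c\,X_0$ and let $X^c(t)=c^{-1/2}x_{1+\lfloor t/c\rfloor}$. We say that a method has *speed* $\beta$ and *noise* $\Gamma$ if, as $c\to0$, $X^c$ converges weakly on bounded time intervals to the solution of
$$dX=-\beta MHX\,dt+\beta\,\Gamma^{1/2}\,d\mathcal W,\qquad X(0)=X_0, \tag{3}$$
where $\mathcal W$ is a standard Brownian motion. Theorem 2 will show that PPO has speed $1$ and noise $C(1)$.

**Reuse Gain.** The stationary covariance $S$ of (3) solves $MHS+SHM=\beta\Gamma$. Multiplying by $M^{-1}$ and taking traces gives $\mathrm{tr}(HS)=\frac\beta2\mathrm{tr}(M^{-1}\Gamma)$. In the original units, the limit therefore contracts the mean error at the rate $c\beta MH$ per iteration. Its expected quadratic suboptimality $\frac12(\theta-\theta^\star)^\top H(\theta-\theta^\star)$ settles at the *plateau*
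$$\frac{c\beta}{4D}\,\mathrm{tr}(M^{-1}\Gamma).$$
PPO reproduces the contraction by replacing $c$ with $\beta c$. To reach the same plateau as well, it needs batches of size $\kappa D$, where
$$\kappa:=\frac{\mathrm{tr}(M^{-1}C(1))}{\mathrm{tr}(M^{-1}\Gamma)}.$$
We call $\kappa$ the *reuse gain*. It is the data factor in our question.

## 4 The Value of a Reuse Window

### 4.1 Balance-Heuristic-Corrected Reuse

**Theorem 2.** *$\omega$PPO-BH has speed and noise*
$$\beta_\omega=\frac{2\sqrt\omega}{\omega+1},\qquad \Gamma_\omega=\frac1\omega\Big(C(1)+2\sum_{j=1}^{\omega-1}C(j/\omega)\Big).$$
*Its gain $\kappa_\omega$ exceeds $1$ for $\omega\ge2$, converges to a finite limit $\kappa_\infty$, and satisfies*
$$\tfrac12\min\{\omega,\kappa_\infty\}\le\kappa_\omega\le\min\{\omega,\kappa_\infty\}. \tag{4}$$
*If $K$ is a box, then for every $d$, $H$ and $\Sigma$,*
$$\kappa_\omega=\frac{\omega}{1+\frac4\pi\sum_{j=1}^{\omega-1}\arcsin(j/\omega)},\qquad \kappa_\infty=\frac{\pi}{2\pi-4}.$$
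*If $\Sigma^{1/2}K$ is a Euclidean ball, then $\kappa_\infty=1/(2\,\mathrm{Var}\|Z\|)$.*

| $\omega$ | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|
| Speed $\beta_\omega$ | 1 | 0.943 | 0.800 | 0.629 | 0 |
| Gain $\kappa_\omega$ on a box | 1 | 1.200 | 1.304 | 1.348 | 1.376 |

We draw three conclusions. First, the window always has some value that retuning cannot replace, but this value can be small. For a ball, $\kappa_\infty\approx1.05$ at $d=6$, and it tends to $1$ with $d$.

Second, on a box, $\omega=4$ already achieves about 80% of the possible increase. In [2], diminishing returns are conjectured to come from stale advantages and distant policies. Here they occur although both effects vanish in the limit.

Third, $\Gamma_\omega\succeq M\Sigma M$ by Lemma A.3. The right side is the noise of the linear on-policy update $x_{k+1}=x_k+c\beta Mg_k$. Thus the window only removes part of the noise created by moving to the boundary of the trust region.

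It remains to determine whether other policy classes can benefit much more.

**Theorem 3.** *Every instance with $d$ parameters satisfies*
$$\kappa_\omega\le\min\{\omega,\ 8d^{2/3}\}.$$
*Conversely, there is a universal constant $c_0>0$ such that, for every $d$, some finite MDP with three actions and a $d$-parameter linear softmax policy satisfies $\kappa_\omega\ge c_0\min\{\omega,d^{2/3}\}$ for all $\omega$.*

The ceiling involves no condition number, horizon or number of actions. A window can be worth a constant fraction of its nominal size exactly when $d$ is at least of order $\omega^{3/2}$. The extremal trust regions are very thin, and we do not claim that they are typical.

### 4.2 Uniform Reuse

The intersection of trust regions produces different dynamics. Consider (2) with $K=[-1,1]$ and $B=0$. A run of $\ell$ consecutive iterations on which $\bar g_k$ keeps its sign moves $\omega$PPO-U by exactly $c\lceil\ell/\omega\rceil$ (Appendix A.5). The same run contributes $2c\ell/(\omega+1)$ to the eventual displacement of $\omega$PPO-BH. The next result quantifies the effect of this rounding.

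**Theorem 4.** *If $K$ is a box, then $\omega$PPO-U has a limit of the form (3). Its speed $\beta^{\rm U}_\omega>0$ and gain $\kappa^{\rm U}_\omega$ depend only on $\omega$, and $\kappa_\omega^{\rm U}\le\pi/2$. For $\omega=2$, with $Z$ scalar,*
$$\kappa_2^{\rm U}=\frac{\pi\,\big(\mathbb E[Z\sin(\mathrm{erf}(Z/\sqrt2))]\big)^2}{(1+\sin1)(2-3\cos1)}\in(1.13,\,1.16).$$
*In particular, $1<\kappa_2^{\rm U}<\kappa_2=6/5$.*

The proof also gives $\beta_2^{\rm U}\approx0.69$. At a shared clipping range, the plateau relative to PPO is $\beta/\kappa$. For $\omega=2$, this is about $0.60$ for $\omega$PPO-U and $0.79$ for $\omega$PPO-BH. Hence uniform weighting is slower but ends higher, and neither variant appears to dominate. At equal speed, the balance heuristic is strictly better.

**Main Takeaways.** At a fixed clipping range, a window lowers the plateau in two ways. It shortens the effective step, which PPO can imitate, and it raises statistical efficiency, which PPO cannot. An experiment can separate the two by comparing $\omega$PPO-BH with PPO at clipping range $2\sqrt\omega\,\epsilon/(\omega+1)$.

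## 5 Conclusion

We measured the value of a reuse window against PPO with a retuned clipping range. Under the balance heuristic, this value has an exact formula, is at most $1.376$ on boxes, and has the sharp ceiling $\Theta(\min\{\omega,d^{2/3}\})$. The results are local and asymptotic. They assume independent samples, unbiased gradients and an exactly solved inner problem, so they do not describe early training or the effect of a limited number of epochs. For uniform weighting, we leave open both general trust regions and whether $\kappa^{\rm U}_\omega<\kappa_\omega$ on boxes for every $\omega\ge3$.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1.** *If $x_{k+1}-\bar x_k\in cK$ for all $k$, then, uniformly in $n$,*
$$x_{n+1}-x_n=O(c),\qquad x_{n+1}-x_1=\frac2{\omega+1}\sum_{k\le n}(x_{k+1}-\bar x_k)+O(c).$$

*Proof.* Let $e_k=x_{k+1}-x_k$. The first $\omega$ increments are $O(c)$. For $k\ge\omega$,
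$$x_{k+1}-\bar x_k=\sum_{i<\omega}(1-i/\omega)\,e_{k-i}.$$
The polynomial $p(z)=\sum_{i<\omega}(1-i/\omega)z^i$ satisfies $(1-z)p(z)=1-\omega^{-1}\sum_{i=1}^\omega z^i$ and $p(1)=(\omega+1)/2$. It therefore has no zero in the closed unit disc, so the recursion is stable and $e_k=O(c)$. Summing over $k$ gives the second claim. ∎

In (2), $x_{k+1}$ is a function of $g_1,\dots,g_k$. Let $\mathbb Q$ be the law under which the same functions are applied to i.i.d. $g_k\sim\mathcal N(0,\Sigma)$. Put $W^c(t)=\sqrt c\sum_{k\le t/c}g_k$.

**Lemma A.2.** *Suppose that, under $\mathbb Q$, $(X^c,W^c)\Rightarrow(X,W)$, a driftless Brownian motion started at $(X_0,0)$ with $\mathrm{Cov}(X(1))=V$ and $\mathrm{Cov}(X(1),W(1))=L\Sigma$. Then, under the law of (2), $X^c$ converges to the solution of $dX=-LHX\,dt+V^{1/2}d\mathcal W$.*

*Proof.* Up to time $T$, the density $\Lambda^c$ of (2) with respect to $\mathbb Q$ satisfies
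$$\log\Lambda^c=-\sum_{k\le T/c}x_k^\top H\Sigma^{-1}g_k-\frac12\sum_{k\le T/c}x_k^\top H\Sigma^{-1}Hx_k .$$
The first sum is $\int_0^TX^c(t-)^\top H\Sigma^{-1}dW^c$. By [13, Theorem 2.2], joint convergence of adapted integrands and martingale integrators with bounded expected quadratic variation implies joint convergence of the integrals. Thus $(X^c,\Lambda^c)\Rightarrow(X,\Lambda)$, where $\Lambda$ is the stochastic exponential of $-\int X^\top H\Sigma^{-1}dW$.

Since $X$ is Gaussian, Novikov's condition holds on sufficiently short subintervals, and so $\mathbb E\Lambda=1$. Le Cam's third lemma [14, Section 3.10] then states that the limit under (2) is the law of $X$ weighted by $\Lambda$. By Girsanov's theorem, this weighting gives $W$ the drift $-HX$, and hence gives $X$ the drift $-LHX$. ∎

From now on, let $f(\rho)=\mathrm{tr}(M^{-1}C(\rho))$ and $w=\mathbb E\,h(\xi)$. Replacing $(K,\Sigma)$ by $(\Sigma^{1/2}K,I)$ multiplies $M$ and $C(\rho)$ on both sides by $\Sigma^{1/2}$, and preserves $f$ and $w$. We may therefore assume $\Sigma=I$ when studying them.

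**Lemma A.3.** *The matrix $M$ is symmetric positive definite, and $C(\rho)\succeq\rho M\Sigma M$ on $[0,1]$. Moreover, $f(\rho)=\sum_{n\text{ odd}}f_n\rho^n$ with $f_n\ge0$, $f_1=w$, and $f_n>0$ for some $n\ge3$.*

*Proof.* Let $\Sigma=I$. The matrix $M$ is the Hessian of $b\mapsto\mathbb E\,h(Z+b)$ at zero, so it is symmetric. Along almost every line parallel to $v\ne0$, the function $v^\top\Phi$ is nondecreasing from $-h(v)$ to $h(v)$. Its covariance $v^\top Mv$ with $v^\top Z$ is therefore positive.

Expand the odd function $\Phi$ into Hermite components $\Phi_n$. Mehler's formula gives $C(\rho)=\sum_{n\text{ odd}}\rho^n\,\mathbb E[\Phi_n\Phi_n^\top]$. Here $\Phi_1=MZ$, so $f_1=\mathrm{tr}M=\mathbb E[Z^\top\Phi]=w$. Finally, $\Phi$ is bounded, so it differs from $\Phi_1$. ∎

The next inequality is the main ingredient of Theorem 3.

**Lemma A.4.** *For $0\le\alpha\le\pi/2$, we have $C(1)-C(\cos\alpha)\preceq12\,\alpha\,w\,M$.*

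*Proof.* Let $\Sigma=I$ and $R=\max_{u\in K}\|u\|$. Since $h(z)\ge|u^\top z|$ for $u\in K$, we have $R\le\sqrt{\pi/2}\,w$.

For $\nu>0$, the function $h_\nu(z)=\mathbb E\,h(z+\nu Z)$ is smooth, even and convex. Its derivatives are bounded, and $\nabla h_\nu\in K$. Fix a vector $v$ and set
$$F=v^\top\nabla h_\nu,\qquad m=\mathbb E[v^\top\nabla^2h_\nu v]=\mathbb E[F\,v^\top Z],\qquad Y=\mathbb E\big[|F|\,\|\nabla F\|\big].$$

*Bounding the decorrelation by $Y$.* We use the rotation argument of Maurey and Pisier [15]. Let $Z_\alpha=Z\cos\alpha+Z'\sin\alpha$, with $Z'$ an independent copy of $Z$. Its derivative in $\alpha$ is standard Gaussian and independent of $Z_\alpha$. Apply the elementary inequality $\frac12(a-b)^2\le\big|a|a|-b|b|\big|$, and differentiate $F|F|$ along the path. This gives
$$\mathbb EF^2-\mathbb E[F(Z)F(Z_\alpha)]\le2\sqrt{2/\pi}\,\alpha Y. \tag{5}$$
Since $\mathbb EF=0$, the case $\alpha=\pi/2$ yields $\mathbb EF^2\le\sqrt{2\pi}\,Y$.

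*Bounding $Y$.* Convexity gives $\|\nabla F\|^2\le(v^\top\nabla^2h_\nu v)\,\Delta h_\nu$. By Cauchy–Schwarz, $Y^2\le m\,\mathbb E[F^2\Delta h_\nu]$. Gaussian integration by parts gives
$$\mathbb E[F^2\Delta h_\nu]=\mathbb E[F^2Z^\top\nabla h_\nu]-2\,\mathbb E[F\,\nabla F^\top\nabla h_\nu]\le\mathbb E[F^2h]+2RY.$$
The Gaussian covariance identity (see [16]) gives
$$\mathrm{Cov}(F^2,h)=\int_0^{\pi/2}\mathbb E\big[\nabla(F^2)(Z)^\top\nabla h(Z_\alpha)\big]\sin\alpha\,d\alpha\le2RY.$$
Combining these bounds,
$$Y^2\le m\,(w\,\mathbb EF^2+4RY)\le3\sqrt{2\pi}\,wmY.$$
Thus the right side of (5) is at most $12\alpha wm$. As $\nu\to0$, $\nabla h_\nu\to\Phi$ boundedly and almost everywhere, which proves the claim. ∎

### A.2 Proof of Theorem 1

We first check that (2) is well posed. For uniform weighting, induction shows that any two points of a window differ by an element of $cK$. Hence $\bar x_k-x_{k-i}\in(1-1/\omega_k)cK$, and $\bar x_k$ is interior to $T_k$ for both methods. For small $c$, $T_k$ lies in the open unit ball around $x_k$, by Lemma A.1 in the BH case. The maximum in (2) is a convex function of $\bar g_k$, and every maximizer is a subgradient of it. Given the past, $\bar g_k$ has a density, so the maximizer is almost surely unique.

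We prove convergence by induction on $k$, writing $x=\sqrt D(\theta-\theta^\star)$ also for finite $D$. All expansions below are uniform over bounded values of $x$ and of the window points. They therefore remain valid although later iterates depend on earlier batches.

Under Assumption 2, nearby policies are mutually absolutely continuous and uniformly close in total variation, and so are their discounted occupancies. In case (G), let $\zeta$ be the standard Gaussian noise in a sampled action. The Taylor remainders then have envelopes $e^{O(1+\|\zeta\|)}$, which have all moments.

*The unclipped part of (1).* For a sample of batch $l$, with derivatives taken at $\theta_l$,
$$\frac{\pi_\theta}{\pi_{\theta_l}}=1+\frac{\psi_{\theta_l}^\top(x-x_l)}{\sqrt D}+\frac1{2D}(x-x_l)^\top\frac{\nabla^2\pi}{\pi}(x-x_l)+O(D^{-3/2}).$$
Put $g_l=D^{-1/2}\sum\hat A\psi_{\theta_l}$, summing over that batch. Given the past, its mean is $-Hx_l+o(1)$ and its covariance is $\Sigma+o(1)$. It is asymptotically Gaussian by Lyapunov's theorem. By the law of large numbers, the unclipped part of the uniform loss equals
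$$\omega_k\Big(\bar g_k^\top x+\tfrac12(x-\bar x_k)^\top B(x-\bar x_k)\Big)+o_P(1), \tag{6}$$
up to a term independent of $x$.

The BH ratio has an extra factor $1-D^{-1/2}\psi_{\theta_l}^\top(\bar x_k-x_l)+O(D^{-1})$, which does not depend on $x$. Apart from constants and $o_P(1)$, it adds
$$-\sum_l(x-x_l)^\top\,\mathbb E_{\theta^\star}[\hat A\psi\psi^\top]\,(\bar x_k-x_l).$$
This is independent of $x$, because $\sum_l(\bar x_k-x_l)=0$. So (6) holds for both methods.

*The penalty in (1).* For batch $l$, let $u=x-x_l$ under uniform weighting and $u=x-\bar x_k$ under BH. Uniformly over its samples, $\sqrt D(r-1)$ equals $\psi^\top u+o(1)$ in case (B). In case (G) it equals $\zeta^\top\nabla\mu_{\theta^\star}(s)u+o_P(1)$, since $\max\|\zeta\|=O_P(\sqrt{\log D})$.

We claim that the batch's penalty tends in probability to $0$ uniformly on compact subsets of the interior of $cK$, and to $\infty$ uniformly on compact subsets of the complement. For the second statement, it suffices to treat a neighborhood of each $u_0\notin cK$.

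In case (B), the penalty is eventually zero on compact subsets of the interior. For $u_0\notin cK$, there is a set of state-action pairs of positive probability on which $|\psi^\top u|$ exceeds $c$ by a fixed margin for all $u$ near $u_0$. By Assumption 1, a fixed fraction of the samples falls in this set with $|\hat A|\ge\eta$ and the penalized sign. The penalty is then of order at least $\sqrt D$.

In case (G), let $u\in\alpha cK$ with $\alpha<\alpha'<1$. With probability tending to one, the penalty is bounded, uniformly in $u$, by a constant times
$$D^{-1/2}\sum(\alpha'\|\zeta\|-\lambda_D)_+.$$
This has expectation $D^{1/2-1/(2\alpha'^2)+o(1)}\to0$.

For $u_0\notin cK$, choose $\alpha>1$ such that $\|\nabla\mu_{\theta^\star}(s)u_0\|\ge\alpha^3c$ on a set of states of positive probability. Consider the samples in this set for which $\hat A\ge\eta$ and $\zeta$ is within distance one of $\lambda_D/\alpha$ times the unit vector along $\nabla\mu_{\theta^\star}(s)u_0$. With probability tending to one, there are at least $D^{1-1/(2\alpha^2)-o(1)}\gg\sqrt D$ of them. For $u$ near $u_0$ and large $D$, each has $\sqrt D(r-1)\ge\alpha c\lambda_D$ and contributes at least $D^{-1/2}$. This proves the claim.

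*Conclusion.* Pass to an almost surely convergent representation of the past iterates, the $g_l$ and the error terms. By the claim, every limit point of the maximizers lies in $T_k$. By (6), it does at least as well in (2) as every interior point of $T_k$. The interior is dense in $T_k$, so the limit point is the unique maximizer. This completes the induction. ∎

### A.3 Proof of Theorem 2

*The diffusion.* Work under $\mathbb Q$. We have $x_{k+1}-\bar x_k=c\,\Psi_c(\bar g_k)$, where $\Psi_c(g)$ maximizes $g^\top u+\frac c2u^\top Bu$ over $K$. The function $\Psi_c$ is odd and bounded, and it tends to $\Phi$ almost everywhere.

For $k\ge\omega$, the differences $\Psi_c(\bar g_k)-\Phi(\bar g_k)$ split into $\omega$ centered i.i.d. subsequences with vanishing variance. By Kolmogorov's maximal inequality, their partial sums up to $T/c$ are uniformly $o_P(c^{-1/2})$. Lemma A.1 then gives
$$X^c(t)=X_0+\frac{2\sqrt c}{\omega+1}\sum_{k\le t/c}\Phi(\bar g_k)+o_P(1).$$

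For $k\ge\omega$, the vectors $\sqrt\omega\,\bar g_k$ are $\mathcal N(0,\Sigma)$, with correlation $(1-|j|/\omega)_+$ at lag $j$. Since $\Phi$ is invariant under positive scaling, the long-run covariance of $\Phi(\bar g_k)$ is $\omega\Gamma_\omega$. Its long-run cross-covariance with $g_k$ is
$$\mathbb E[\Phi(\bar g_k)\,\omega\bar g_k^\top]=\sqrt\omega\,M\Sigma.$$
The invariance principle for finitely dependent stationary sequences verifies the hypothesis of Lemma A.2 with $L=\beta_\omega M$ and $V=\beta_\omega^2\Gamma_\omega$.

*The general bounds.* The quantity $t_\omega=\mathrm{tr}(M^{-1}\Gamma_\omega)$ is twice the trapezoidal approximation of $\int_0^1f$ with $\omega$ intervals. By Lemma A.3, $f$ is increasing and convex, with $f(0)=0$. Hence
$$\max\Big\{\frac{f(1)}\omega,\ 2\int_0^1f\Big\}\le t_\omega\le\frac{f(1)}\omega+2\int_0^1f.$$
This proves (4), together with
$$\kappa_\infty=\frac{f(1)}{2\int_0^1f}. \tag{7}$$
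Also $f(\rho)<\rho f(1)$ on $(0,1)$, so $t_\omega<f(1)$ for $\omega\ge2$.

*Boxes and balls.* For a box, $\Phi_j(\xi)=b_j\,\mathrm{sign}\,\xi_j$, and Gaussian regression gives
$$M=\sqrt{2/\pi}\ \mathrm{diag}\big(b_j/\sqrt{\Sigma_{jj}}\big). \tag{8}$$
The arcsine law [17] gives $C_{jj}(\rho)=\frac2\pi b_j^2\arcsin\rho$. Thus $f(\rho)/f(1)=\frac2\pi\arcsin\rho$, and both formulas follow.

For a ball with $\Sigma=I$, $M$ is a multiple of the identity. The covariance identity gives $\int_0^1\mathrm{tr}\,C(\rho)\,d\rho=\mathrm{Var}\,h(Z)$, and (7) concludes. More generally, whenever $\Sigma=I$ and $M$ is a multiple of the identity, $2\kappa_\infty=\mathbb E\|\nabla h\|^2/\mathrm{Var}\,h$ is the superconcentration ratio studied in [16]. ∎

### A.4 Proof of Theorem 3

By (4), it suffices to bound $\kappa_\infty$.

*Upper bound.* Let $\alpha_0=f(1)/(12wd)$. Lemma A.4 gives $f(\cos\alpha)\ge f(1)(1-\alpha/\alpha_0)$. Since $f(0)=0$, we have $\alpha_0\le\pi/2$. Therefore
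$$\int_0^1f\ge f(1)\int_0^{\alpha_0}\Big(1-\frac\alpha{\alpha_0}\Big)\sin\alpha\,d\alpha=f(1)\Big(1-\frac{\sin\alpha_0}{\alpha_0}\Big)\ge\frac{f(1)\,\alpha_0^2}7,$$
and so $\kappa_\infty\le7/(2\alpha_0^2)$.

Lemma A.3 gives $f(\rho)\ge w\rho$, so also $\kappa_\infty\le f(1)/w=12d\alpha_0$. Multiplying the first bound by the square of the second yields $\kappa_\infty^3\le504\,d^2$. Hence $\kappa_\infty\le8d^{2/3}$.

*Lower bound: the trust region.* We construct many coordinates of $\Phi$ that are nonzero only on a thin wedge and change sign across its middle. Each adds noise to PPO that a sliding window almost entirely cancels.

Take $\Sigma=I$, an integer $m\ge1$, $n=2^{m-1}$ and $\delta=n^{-1/3}$. On $z=(p,q,t_1,\dots,t_m)$, consider the linear forms
$$\ell_1=p,\qquad\ell_2=p+\delta q,\qquad\ell_3=p-\delta q,\qquad\ell_{3+j}=t_j/m,$$
and let $h_0=\sum_i|\ell_i|$. For each of the $n$ subsets $S\subseteq\{1,\dots,m\}$ of odd size, define
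$$F_S(z)=\chi(p,q)\prod_{j\in S}\mathrm{sign}\,t_j,\qquad\chi(p,q)=\mathrm{sign}(pq)\,\mathbf 1\{|p|<\delta|q|\}.$$
Both $\nabla h_0$ and $F=(F_S)_S$ are odd, and both are constant on each cell $\mathcal C$ cut out by the hyperplanes $\ell_i=0$. For small $\tau>0$, let $K_\tau\subset\mathbb R^{m+2+n}$ be the convex hull of the points $(\nabla h_0(\mathcal C),\tau F(\mathcal C))$.

Write a standard Gaussian input as $(z,y)$. Then $\Phi(z,y)$ is the point associated with the cell $\mathcal C'$ that maximizes $z^\top\nabla h_0(\mathcal C')+\tau y^\top F(\mathcal C')$. Almost surely, $\mathcal C'$ is the cell containing $z$ once $\tau$ is small enough.

The polytope $K_\tau$ is invariant under flipping one coordinate of $z$ together with those coordinates $y_S$ for which $F_S$ changes sign. For any two coordinates, one of these symmetries flips exactly one of them. Hence $M$ and $C(\rho)$ are diagonal. We compute their entries as $\tau\to0$ with $m$ fixed. Below, $\asymp$ hides universal constants, and $P=\Pr(|p|<\delta|q|)\asymp\delta$.

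*The coordinates of $z$.* The limiting entries are those of $h_0$, whose partial derivatives are
$$\partial_ph_0=\mathrm{sign}(p)\big(1+2\cdot\mathbf 1\{|p|>\delta|q|\}\big),\qquad\partial_qh_0=2\delta\,\mathrm{sign}(q)\,\mathbf 1\{|p|<\delta|q|\},\qquad\partial_{t_j}h_0=\frac{\mathrm{sign}\,t_j}m.$$
The corresponding ratios $C_{ii}(1)/M_{ii}$ are $O(1)$, $O(\delta)$ and $O(1/m)$. Together, these coordinates contribute at most a universal constant to $f(\rho)$.

*The entries $M_{SS}$.* Since $y$ is independent of $z$,
$$M_{SS}=\tau\,\mathbb E\big[y_S\,(F_S(\mathcal C')-F_S(z))\big].$$
Leaving the cell of $z$ costs $2|\ell_i(z)|$ for each form whose sign changes, and gains at most $2\tau\sqrt n\|y\|$. The forms are pairwise linearly independent. Given $y$, the event that two of them are $O(\tau\|y\|)$ thus has probability $O(\tau^2\|y\|^2)$, and it contributes $O(\tau^3)$ to $M_{SS}$. So only crossings of a single hyperplane matter.

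Let $\Delta_i$ be the jump of $F$ from $\ell_i<0$ to $\ell_i>0$, evaluated at the orthogonal projection of $z$ on $\{\ell_i=0\}$. It is independent of $\ell_i(z)$. A crossing occurs when $\ell_i(z)$ lies between $0$ and $-\tau y^\top\Delta_i/2$, and it changes $F$ by $\mathrm{sign}(y^\top\Delta_i)\Delta_i$. Let $\varphi_i$ be the density of $\ell_i(z)$ at zero. Integrating over $\ell_i(z)$ and then over $y$ gives
$$\lim_{\tau\to0}\frac{M_{SS}}{\tau^2}=\frac12\sum_i\varphi_i\,\mathbb E\Delta_{i,S}^2=\frac1{\sqrt{2\pi}}\Big(2+\frac1{\sqrt{1+\delta^2}}+2m|S|P\Big)\asymp1,$$
because $m^2\delta$ is bounded.

*The entries $C_{SS}$.* Let $\hat\chi_{ij}$ be the coefficients of $\chi$ in the orthonormal Hermite basis. By bounded convergence,
$$\lim_{\tau\to0}\frac{C_{SS}(\rho)}{\tau^2}=\Big(\frac2\pi\arcsin\rho\Big)^{|S|}\sum_{i,j}\hat\chi_{ij}^2\,\rho^{i+j}.$$
At $\rho=1$, this equals $P$. To bound its integral, note that $\chi=\partial_pU$ for $U=-\mathrm{sign}(q)(\delta|q|-|p|)_+$. Thus $\hat\chi_{ij}=\sqrt{i+1}\,\hat U_{i+1,j}$, and the integral over $[0,1]$ is at most
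$$\sum_{i,j}\frac{\hat\chi_{ij}^2}{i+j+1}\le\mathbb EU^2=O(\delta^3).$$

For small $\tau$, we conclude that $f(1)$ is at least of order $n\delta=n^{2/3}$, while $\int_0^1f=O(1+n\delta^3)=O(1)$. By (7), $\kappa_\infty$ is at least of order $n^{2/3}$. Also $C(1)\succ0$, so $K_\tau$ has nonempty interior.

For a given $d\ge4$, take the largest $m$ with $n+m+2\le d$, so that $n\asymp d$. Fill the remaining coordinates by taking a product with segments $[-\tau,\tau]$, which adds a vanishing amount to $f$. For $d\le3$, use any box and $\kappa_\omega\ge1$.

*Realization by an MDP.* Write the polytope as $\{u:|\phi_s^\top u|\le1\text{ for all }s\}$ with finitely many $\phi_s$. Append sufficiently many short vectors along the eigenvectors of $\sum_s\phi_s\phi_s^\top$ to make this matrix a multiple of $I$. Short vectors do not change the polytope.

Let the initial and subsequent states $s$ be uniform, regardless of the action. Take actions $a\in\{-1,0,1\}$, the policy $\pi_\theta(a\mid s)\propto\exp(a\,\phi_s^\top\theta)$, and reward $\mathbf 1\{a=0\}$. Let $\hat A$ be the exact advantage plus an independent uniform sign. Then
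$$J(\theta)=\mathbb E_s\big[(1+2\cosh(\phi_s^\top\theta))^{-1}\big]$$
is maximized at $\theta^\star=0$, where $\psi=a\phi_s$. Assumptions 1 and 2(B) hold, $K$ is the given polytope, and $H$ and $\Sigma$ are positive multiples of $I$. Rescaling $\Sigma$ does not change the gain. ∎

### A.5 Proof of Theorem 4

We work under $\mathbb Q$ and verify the hypothesis of Lemma A.2.

*Removing $B$.* In coordinate $j$, $T_k$ is the interval
$$\big[\max_ix_{k-i,j}-cb_j,\ \min_ix_{k-i,j}+cb_j\big].$$
Unless $|\bar g_{k,j}|=O(c)$, the maximizer is the endpoint selected by the sign of $\bar g_{k,j}$. The expected number of exceptions up to time $T/c$ is $O(1)$, and each deviates from that endpoint by at most $2cb_j$. Both endpoints are 1-Lipschitz functions of the window in the maximum norm. Setting $B=0$ therefore changes the whole path by $O_P(c)=o_P(\sqrt c)$.

*The run rule.* Consider one coordinate, normalized so that $cb_j=1$ and $g_k\sim\mathcal N(0,1)$. Let $\sigma_k=\mathrm{sign}\,\bar g_k$ and $y_k=x_{k+1}-x_k$.

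Suppose a positive run starts at time $k$. Then $x_k$ is the minimum of its window, since either $k=1$ or $x_k$ was the previous lower endpoint. As long as the run continues, $x_{k+1}=\dots=x_{k+\omega}=x_k+1$. The window is then constant, and the argument repeats. Negative runs are symmetric. Hence $y_k=\sigma_k$ at positions $1,\omega+1,2\omega+1,\dots$ of each run, and $y_k=0$ elsewhere.

*The diffusion.* Extend $(g_k)$ to all integer times and define $y_k$ by the run rule. This changes only finitely many increments and makes the sequence stationary. Let $\mathcal F_k$ be generated by the $g_l$ with $l\le k$.

For $j\ge\omega$, the signs $\sigma_{k+\omega},\dots,\sigma_{k+j}$ are independent of $\mathcal F_k$. Unless they all agree, they determine $y_{k+j}$ as an odd function. Signs that are $\omega$ steps apart are mutually independent, so
$$|\mathbb E[y_{k+j}\mid\mathcal F_k]|\le2^{1-\lfloor j/\omega\rfloor}.$$
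Thus $N_k=\sum_{j\ge1}\mathbb E[y_{k+j}\mid\mathcal F_k]$ is bounded, and $m_k=y_k+N_k-N_{k-1}$ is a stationary ergodic martingale difference sequence. Set $a_\omega=\mathbb E[m_kg_k]$ and $v_\omega=\mathbb Em_k^2$. By Cauchy–Schwarz, $a_\omega^2\le v_\omega$.

Apply the martingale invariance principle to all coordinates jointly, and use Gaussian regression for the cross-covariances. The hypothesis of Lemma A.2 follows, with
$$L=a_\omega\,\mathrm{diag}\big(b_j/\sqrt{\Sigma_{jj}}\big),\qquad V_{jj}=b_j^2v_\omega.$$
Provided $a_\omega>0$, comparison with (8) gives
$$\beta^{\rm U}_\omega=\sqrt{\pi/2}\,a_\omega,\qquad\kappa^{\rm U}_\omega=\frac\pi2\cdot\frac{a_\omega^2}{v_\omega}\le\frac\pi2. \tag{9}$$

*Positivity of $a_\omega$.* Let $S_n=y_0+\dots+y_n$. Let $S_n'$ be the same sum with $g_0$ replaced by an independent copy $g_0'$. Then
$$a_\omega=\lim_n\mathbb E[g_0S_n]=\tfrac12\lim_n\mathbb E[(g_0-g_0')(S_n-S_n')].$$
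The endpoint recursion is monotone in the window and in the signs, so the last integrand is nonnegative.

Consider the event that $g_i\in(0,1)$ for $1\le|i|\le\omega$, that $g_0>0$, and that $g_0'<-\omega$. For $n\ge\omega$, the replacement splits a positive run, truncated at $n$, into runs of lengths $\ell,\omega,\ell'$ with signs $+,-,+$. Therefore
$$S_n-S_n'=\Big(\Big\lceil\frac{\ell+\ell'}\omega\Big\rceil+1\Big)-\Big(\Big\lceil\frac\ell\omega\Big\rceil-1+\Big\lceil\frac{\ell'}\omega\Big\rceil\Big)\ge1.$$
The event has positive probability and does not depend on $n$, so $a_\omega>0$.

*The case $\omega=2$.* The variables $u_k=\mathrm{erf}(g_k/\sqrt2)$ are i.i.d. uniform on $[-1,1]$. By the run rule, $y_k=1$ exactly when $u_k+u_{k-1}>0$ and $y_{k-1}\ne1$. Thus $q(u)=\Pr(y_k\ne1\mid u_k=u)$ satisfies
$$1-q(u)=\frac12\int_{-u}^1q. \tag{10}$$
This implies $q''=-q/4$, $q'(0)=-q(0)/2$ and $q(-1)=1$. Hence
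$$q(u)=\frac{\cos(u/2)-\sin(u/2)}{\sqrt{1+\sin1}},\qquad\Pr(y_k=1)=q(1)=\frac{\cos1}{1+\sin1}.$$

Let $N_k^\pm=\mathbf 1\{y_k\ne\pm1\}\,(1-q(\pm u_k))$. Equation (10) gives
$$\mathbb E\big[\mathbf 1\{y_k=\pm1\}+N_k^\pm\mid\mathcal F_{k-1}\big]=q(1)+N_{k-1}^\pm.$$
We may therefore use $N_k=N_k^+-N_k^-$ in the martingale decomposition. With $u=\mathrm{erf}(Z/\sqrt2)$, stationarity yields
$$v_2=\mathbb Ey_k^2+2\,\mathbb E[y_kN_k]=2q(1)-4\,\mathbb E\big[(1-q(u))(1-q(-u))\big]=\frac{4-6\cos1}{1+\sin1},$$
$$a_2=\mathbb E[g_k(y_k+N_k)]=\mathbb E\big[Z\,(q(-u)^2-q(u)^2)\big]=\frac{2\,\mathbb E[Z\sin u]}{1+\sin1}.$$
Substituting in (9) gives the stated formula.

Finally, Gaussian integration by parts and the arcsine law give $\mathbb E[Zu]=\pi^{-1/2}$ and $\mathbb E[Zu^3]=6\pi^{-3/2}\arcsin(1/3)$. On $[0,1]$, we have $u-u^3/6\le\sin u\le u-19u^3/120$. Since $Z$ and $u$ have the same sign, it follows that $0.503<\mathbb E[Z\sin u]<0.507$. Hence $1.13<\kappa_2^{\rm U}<1.16$. ∎
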